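# Self-Fulfilling Noise: Model Capacity and the Stability of Retraining

Claude

*Autonomous unpublished manuscript*

**Abstract**

When predictions direct durable allocations, the errors of one model enter the outcomes used to train its successors. We solve this feedback loop for least squares, ridge regression, and minimum-norm interpolation on a persistent Gaussian panel in which the number of features is proportional to the number of units. The top Lyapunov exponent converges to a limit determined by two scalar functional equations and a positive integral operator. For each of these learners, the limit strictly exceeds its population counterpart. Retraining can therefore diverge almost surely in arbitrarily large panels whose population economy is stable. The stable region collapses at the interpolation threshold and reopens beyond it. As feedback approaches the new frontier, the correlation of the score with the fundamental vanishes, while its correlation with subsequent outcomes stays bounded away from zero. The persistence of the model archive does not approach one.

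A lender that scores a few thousand borrowers on hundreds of characteristics fits some of their luck. Borrowers who are overrated by chance receive more credit, invest it, and perform better for several years. The next model is trained on that performance. It explains part of the inherited advantage with whichever characteristics happen to correlate with it, and so directs credit to further borrowers. Population analysis does not contain this loop, because a population regression fits no noise.

Livdan, Maciel, and Schürhoff (2026), henceforth LMS, study retraining with durable allocations and a single feature. They derive a population stability frontier, prove that large panels are stable below it, and conjecture that it is the exact large-panel frontier. They also show that feedback can raise measured accuracy while leaving the information in a stable score unchanged. We ask whether these conclusions describe models whose size is comparable to that of their training data. They do not, and we determine what replaces them.

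Our main theorem gives the limit of the top Lyapunov exponent when the numbers of features and units grow at the same rate. The exponent is defined at a fixed panel size over an infinite horizon, so the theorem requires an interchange of limits. LMS identify the obstacle: one block of updates may expand a direction that the next block contracts. We show that with many features every direction determined by the past grows at the same rate, up to a constant that does not depend on the horizon.

The solution has three consequences. First, the population calculation always understates the growth of perturbations, even after allowing for the learner's shrinkage. Second, stability is not monotone in model size. The exponent diverges as the number of features approaches the number of units, and very large models are governed by a separate mode in which each unit's own capital is memorized. Third, feedback can destroy information. Near the frontier the score is almost unrelated to the fundamental, yet it continues to predict outcomes.

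**Related literature.** Perdomo et al. (2020) introduce performative prediction, and Brown et al. (2022) add an inherited state. Hardt (2026) studies the signals recovered by regularized population retraining. The closest work is Section 4 of LMS, whose economy we extend to many features. Their conjectured exponent appears here as the limit of vanishing capacity, although we do not prove their single-feature conjecture. Cyffers et al. (2026) bring proportional asymptotics to performative ridge regression. They use fresh samples without a state and compute risk to first order in the feedback. The collapse at interpolation is a dynamic counterpart of double descent (Belkin et al., 2019; Hastie et al., 2022).

Cohen and Newman (1984) compute Lyapunov exponents for independent isotropic matrices. Ledrappier and Young (1991) and Froyland et al. (2015) use noise to control alignment in fixed dimension. Ferraro et al. (2024) use dynamical mean-field theory to locate the instability of a linear system with temporally correlated Gaussian couplings. Our equations are of that self-consistent type. Here the coefficients involve matrix inverses, and the equations are proved to govern the infinite-horizon exponent.

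The proofs use the Fock-space model of Gaussian matrices (Voiculescu, 1991; Benaych-Georges, 2009, treats rectangular matrices) and free Wick products (Bożejko et al., 1997). The uniform growth lemma is a relative of the kernel bounds for the free Ornstein–Uhlenbeck semigroup (Biane, 1997). The factorization that solves the model follows the idea of Haagerup's (1997) treatment of the $R$-transform.

## 1 Stateful Retraining with Many Features

### 1.1 Setup

There are $n$ units and $d$ features. The $n\times d$ matrices of latent characteristics and observed features are stationary and satisfy

$$\Theta_t=\phi\Theta_{t-1}+\sqrt{1-\phi^2}\,W_t,\qquad X_t=\sqrt\rho\,\Theta_t+\sqrt{1-\rho}\,H_t. \tag{1}$$

The entries of $W_t$ and $H_t$ are independent $N(0,1/n)$ variables, so squared norms in $\mathbb R^n$ represent cross-sectional mean squares. The fundamental is $\theta_t=\Theta_t\ell$ for a deterministic loading with $\|\ell\|=\sigma_\theta$. The outcome shocks $\varepsilon_t\sim N(0,\sigma_\varepsilon^2I/n)$ are independent across dates and of the features.

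In period $t$ the previous coefficient $b_{t-1}$ assigns scores $s_t$. The scores add to a capital stock $z_t$, measured in outcome units. Outcomes are then realized and the model is refitted:

$$s_t=X_tb_{t-1},\qquad z_t=\delta z_{t-1}+ks_t,\qquad y_t=\theta_t+z_t+\varepsilon_t,\qquad b_t=G_ty_t. \tag{2}$$

Here $G_t=(X_t'X_t+\nu I)^+X_t'$, where $+$ denotes the pseudoinverse. The learner is ridge regression if $\nu>0$. If $\nu=0$, it is least squares for $d<n$ and minimum-norm interpolation for $d>n$. Initial states are nonanticipative, meaning that they depend only on the past and on independent randomization.

**Assumption 1.** *As $n\to\infty$, $d/n\to\alpha\in(0,\infty)$. The other parameters are fixed, with $k>0$, $\delta\in(0,1)$, $\phi\in[0,1)$, $\rho\in(0,1]$, $\sigma_\theta,\sigma_\varepsilon>0$, $\nu\ge0$, and $(\alpha,\nu)\ne(1,0)$.*

The state $v_t=(b_t,z_t)$ follows

$$v_t=B_tv_{t-1}+\begin{pmatrix}G_t(\theta_t+\varepsilon_t)\\0\end{pmatrix},\qquad B_t=\begin{pmatrix}kG_tX_t&\delta G_t\\kX_t&\delta I\end{pmatrix}. \tag{3}$$

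Write $P_t=B_t\cdots B_1$. The top Lyapunov exponent is the almost-sure limit $\gamma_n=\lim_t t^{-1}\log\|P_t\|$. For $d=1$ and $\nu=0$, equation (3) is, up to scaling, the recurrence in Lemma 2 of LMS for a demeaned panel of $n+1$ units.

### 1.2 Capacity and the population benchmark

The learner enters our results through two numbers. Let $(p,q)\in(0,1]^2$ be the unique solution of

$$q=\alpha p,\qquad (1-p)(1-q)=\nu p. \tag{4}$$

These are the limiting effective degrees of freedom, $\operatorname{tr}G_tX_t$, per feature and per unit. Thus $p$ is the share of a linear signal that survives shrinkage, and $q$ is the average leverage. Least squares has $(p,q)=(1,\alpha)$ and interpolation has $(p,q)=(1/\alpha,1)$. Assumption 1 gives $0<pq<1$.

Let $\mu(k)$ be the larger root of

$$\mu^2-(k+\delta\phi)\mu+k\delta\phi(1-\rho)=0. \tag{5}$$

By Corollary 10 and Proposition 10 of LMS, this is the dominant eigenvalue of population retraining, and it is below one exactly when

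$$k<k_{\rm pop}=\frac{1-\delta\phi}{1-\delta\phi(1-\rho)}.$$

Capital unrelated to the features decays at rate $\delta$. A population learner that shrinks its coefficient by the factor $p$ therefore has the benchmark exponent $\log\max\{\mu(pk),\delta\}$.

## 2 The Capacity Frontier

### 2.1 Response functions and the noise gain

Define functions $\chi$ and $\psi$ of a complex variable by $\chi(0)=\psi(0)=1$ and

$$\frac1{\chi(w)}=1-p+p(1-\rho)(1-kw)+p\rho\,[1-(k+\delta\phi)w]\,\psi(\phi w), \tag{6}$$

$$\frac1{\psi(w)}=(1-q\rho)(1-\delta w)+q\rho\,[1-(\delta+k\phi)w]\,\chi(\phi w). \tag{7}$$

They describe the average response to a disturbance of one coefficient and of one unit, respectively. The spectral density of a feature is

$$S(\omega)=1-\rho+\rho\,\frac{1-\phi^2}{|1-\phi e^{i\omega}|^2}.$$

For $R\ge0$, define an operator on continuous functions on the circle by

$$(\mathcal K_Rf)(\omega)=pq\,|\chi(Re^{i\omega})|^2\iint S(\omega-\xi)\,|\psi(Re^{i\xi})|^2\,\bigl|1-\delta Re^{i\xi}-kRe^{i\zeta}\bigr|^2S(\xi-\zeta)f(\zeta)\,d\xi\,d\zeta. \tag{8}$$

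All integrals over angles are averages. We call the spectral radius $\Lambda(R)$ of $\mathcal K_R$ the *noise gain*. It measures how much variance survives one passage from coefficient errors to regression residuals and back, when date $t$ receives weight $R^{2t}$.

**Lemma 1 (Response functions).** *Equations (6) and (7) have a unique solution analytic near zero, and it extends meromorphically to $\mathbb C$. The smallest modulus $R_1$ of a pole of $\chi$ or $\psi$ satisfies $R_1\le1/\delta$. Neither function vanishes in $|w|<R_1$. The noise gain is continuous on $[0,R_1)$, with $\Lambda(0)=pq<1$ and $\Lambda(R)\to\infty$ as $R\uparrow R_1$.*

Let $R^*\in(0,R_1)$ be the smallest solution of $\Lambda(R)=1$, and set $\gamma=-\log R^*$.

### 2.2 The frontier theorem

**Theorem 1 (Capacity frontier).** *Under Assumption 1, the following statements hold.*

*(i) $\gamma_n\to\gamma$ as $n\to\infty$. The limit is continuous in $(k,\delta)$, and multiplying both parameters by $c>0$ adds $\log c$ to it.*

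*(ii) If $\gamma<0$, every sufficiently large panel has a unique causal stationary solution, which attracts every initial state almost surely.*

*(iii) If $\gamma>0$, every sufficiently large panel diverges. From every initial state, $\liminf_t t^{-1}\log\|z_t\|\ge\gamma_n>0$ almost surely.*

The frontier $\{\gamma=0\}$ thus crosses each ray in the positive $(k,\delta)$ quadrant exactly once. When features are transient, it has a closed form.

**Corollary 1 (Transient features).** *If $\phi=0$, then $\gamma$ has the sign of $k-k_c$, where*

$$\frac1{k_c^2}=p^2+\frac{pq}{1-pq}\left[(1-p)^2+\frac{\delta^2}{1-\delta^2}\right]. \tag{9}$$

In this case $k_{\rm pop}=1$, and durability has no effect on the population frontier. In the sample regression, however, inherited capital acts as noise. The learner fits a share of it, and the fitted noise becomes new capital. For least squares, (9) reads

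$$\frac1{k_c^2}=1+\frac{\alpha}{1-\alpha}\,\frac{\delta^2}{1-\delta^2}.$$

Table 1: Critical gain with $\phi=0$, $\delta=0.8$, and $\nu=0$. The population frontier is one.

| Features per unit $\alpha$ | 0.1 | 0.5 | 0.9 | 2 | 10 |
|---|---|---|---|---|---|
| Critical gain $k_c$ | 0.91 | 0.60 | 0.24 | 0.66 | 1.83 |

### 2.3 Comparison with the population frontier

The next result covers all levels of persistence and reliability.

**Theorem 2 (Destabilization through capacity).** *Under Assumption 1, the following statements hold.*

*(i) For every $\alpha$ and $\nu$,*

$$\gamma>\log\max\{\mu(pk),\ \delta+q\rho\phi k\}. \tag{10}$$

*(ii) The gap in (10) tends to zero as $pq\to0$. In particular, if $\nu=0$, then $\gamma\to\log\max\{\mu(k),\delta\}$ as $\alpha\downarrow0$ and $\gamma\to\log(\delta+\rho\phi k)$ as $\alpha\uparrow\infty$.*

*(iii) If $\nu=0$, then $\gamma=\frac14\log\frac1{|1-\alpha|}+O(1)$ as $\alpha\to1$.*

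*(iv) For every $\alpha$, $\nu$, and $k>0$, we have $\gamma>0$ whenever $\delta$ is sufficiently close to one.*

For least squares, part (i) and continuity give an interval of gains below $k_{\rm pop}$ at each of which all sufficiently large panels diverge. Collecting more data does not remove this interval if the model grows with the data.

The second term in (10) is a memorization mode. A unit's outcome enters its own fitted value with weight $q$. A fraction $\rho\phi$ of that fit carries over to its next score, and feedback returns $k$ times the score to its capital. The learner therefore makes capital behave as if its survival rate were at least $\delta+q\rho\phi k$. By part (ii), this mode alone determines the exponent of very large interpolating models. Part (iv) shows that no fixed ridge penalty protects against sufficiently durable allocations, although $k_{\rm pop}$ has a positive limit as $\delta\uparrow1$.

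## 3 Accuracy without Information

We now consider the stable side. Fix every parameter except $k$, and let $k_c=\inf\{k>0:\gamma(k)\ge0\}$. For vectors $u$ and $v$, write $\operatorname{corr}(u,v)=\langle u,v\rangle/(\|u\|\|v\|)$. Let $\tilde b_t$ be the component of $b_t$ orthogonal to the true loading $\ell$. In the stationary solution, define information, accuracy, and archive persistence by the following probability limits as $n\to\infty$:

$$\mathcal I(k)=\operatorname{plim}\operatorname{corr}(s_t,\theta_t)^2,\qquad \mathcal A(k)=\operatorname{plim}\operatorname{corr}(s_t,y_t)^2,\qquad \varrho_h(k)=\operatorname{plim}\operatorname{corr}(\tilde b_t,\tilde b_{t-h}).$$

Accuracy is prospective, since $s_t$ is assigned before $y_t$ is realized.

**Theorem 3 (Self-fulfilling noise).** *Under Assumption 1, $0<k_c<k_{\rm pop}/p$, and the three limits exist for every $k<k_c$. There are constants $c,C>0$ such that the following statements hold as $k\uparrow k_c$.*

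*(i) Information vanishes: $\mathcal I(k)\le C|\gamma(k)|\to0$.*

*(ii) Accuracy survives: $\liminf\mathcal A(k)\ge1-\delta^2$.*

*(iii) The loading $\operatorname{plim}\ell'b_t$ stays bounded, and $|\varrho_h(k)|\le Ce^{-ch}$ for all $h\ge0$.*

With one feature, the score is a multiple of that feature, so its squared correlation with the fundamental is $\rho$ at every gain. With many features, the variance of the score diverges at the frontier while its covariance with the fundamental stays bounded. Estimation noise then dominates both the score and the outcome. At $\delta=1/2$, for example, the score explains at least three quarters of outcome variation in the limit and none of the variation in fundamentals.

Part (iii) concerns detection. In the benchmarks of LMS, instability is preceded by an exploding mean coefficient and, in the static model, by an archive autocorrelation that approaches one. Neither signal appears at the capacity frontier. The warning lies instead in the dispersion of coefficients across vintages.

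## 4 Conclusion

With durable allocations, the stability of retraining depends on the capacity of the learner as well as on the strength of feedback. The exact frontier is where the noise gain reaches one. Feedback reaches this frontier before it reaches the population frontier of an equally shrunk learner, and the accuracy that remains there is entirely self-fulfilling.

The results assume Gaussian features with common persistence and affine feedback. They do not classify finite panels exactly on the frontier. When $\phi>0$, we have also not shown that the stable gains form an interval at fixed $\delta$, although Theorem 1 decides every gain with $\gamma\ne0$.

## References

Belkin, Mikhail, Daniel Hsu, Siyuan Ma, and Soumik Mandal. 2019. Reconciling modern machine-learning practice and the classical bias–variance trade-off. *Proceedings of the National Academy of Sciences* 116: 15849–15854.

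Benaych-Georges, Florent. 2009. Rectangular random matrices, related convolution. *Probability Theory and Related Fields* 144: 471–515.

Biane, Philippe. 1997. Free hypercontractivity. *Communications in Mathematical Physics* 184: 457–474.

Bougerol, Philippe, and Nico Picard. 1992. Strict stationarity of generalized autoregressive processes. *Annals of Probability* 20: 1714–1730.

Bożejko, Marek, Burkhard Kümmerer, and Roland Speicher. 1997. $q$-Gaussian processes: Non-commutative and classical aspects. *Communications in Mathematical Physics* 185: 129–154.

Brown, Gavin, Shlomi Hod, and Iden Kalemaj. 2022. Performative prediction in a stateful world. *Proceedings of AISTATS*, PMLR 151: 6045–6061.

Cohen, Joel E., and Charles M. Newman. 1984. The stability of large random matrices and their products. *Annals of Probability* 12: 283–310.

Cyffers, Edwige, Alireza Mirrokni, and Marco Mondelli. 2026. Optimal regularization for performative learning. *Proceedings of ICML*. arXiv:2510.12249.

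Davidson, Kenneth R., and Stanisław J. Szarek. 2001. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* 1: 317–366.

Ferraro, Francesco, Christian Grilletta, Amos Maritan, Samir Suweis, and Sandro Azaele. 2024. Exact solution of dynamical mean-field theory for a linear system with annealed disorder. arXiv:2405.05183.

Froyland, Gary, Cecilia González-Tokman, and Anthony Quas. 2015. Stochastic stability of Lyapunov exponents and Oseledets splittings for semi-invertible matrix cocycles. *Communications on Pure and Applied Mathematics* 68: 2052–2081.

Haagerup, Uffe. 1997. On Voiculescu's $R$- and $S$-transforms for free non-commuting random variables. *Fields Institute Communications* 12: 127–148.

Halko, Nathan, Per-Gunnar Martinsson, and Joel A. Tropp. 2011. Finding structure with randomness. *SIAM Review* 53: 217–288.

Hardt, Moritz. 2026. Retraining seeks stable signals. arXiv:2607.15623.

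Hastie, Trevor, Andrea Montanari, Saharon Rosset, and Ryan J. Tibshirani. 2022. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics* 50: 949–986.

Ledrappier, François, and Lai-Sang Young. 1991. Stability of Lyapunov exponents. *Ergodic Theory and Dynamical Systems* 11: 469–484.

Livdan, Dmitry, Bernardo Maciel, and Norman Schürhoff. 2026. Self-fulfilling accuracy. Working paper, October 31.

Marchenko, Vladimir A., and Leonid A. Pastur. 1967. Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik* 1: 457–483.

Perdomo, Juan, Tijana Zrnic, Celestine Mendler-Dünner, and Moritz Hardt. 2020. Performative prediction. *Proceedings of ICML*, PMLR 119: 7599–7609.

Voiculescu, Dan. 1991. Limit laws for random matrices and free products. *Inventiones Mathematicae* 104: 201–220.

## Appendix A Proofs

We write $A\asymp B$ when $A/B$ lies between two positive constants, and interpret this entrywise for vectors. The definition of $\gamma$, Theorem 1(i), and Theorem 2(i) do not use $\delta<1$ and hold for all $\delta>0$.

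### A.1 The limit model

Let $\mathcal H$ be a real Hilbert space containing unit vectors $g_t$ and $h_t$, $t\in\mathbb Z$. We require $\langle g_t,g_u\rangle=\phi^{|t-u|}$ and take the $h_t$ orthonormal and orthogonal to every $g_u$. Set $f_t=\sqrt\rho\,g_t+\sqrt{1-\rho}\,h_t$. Then

$$\langle f_t,f_u\rangle=\int e^{i(t-u)\omega}S(\omega)\,d\omega,$$

which equals $\rho\phi^{|t-u|}$ for $t\ne u$.

Let $\mathcal R$ have an orthonormal basis of *roots*: one root $\Omega_b$ of type $b$, and roots $\Omega_t$, $t\in\mathbb Z$, of type $z$. Write $\Omega_z=\Omega_0$. The Fock space is $\mathbb F=\bigoplus_{j\ge0}\mathcal H^{\otimes j}\otimes\mathcal R$. A word with $j$ letters has *level* $j$. It has the type of its root if $j$ is even and the other type if $j$ is odd. Let $\Pi_b$ and $\Pi_z$ be the type projections. The same symbols denote the coordinate projections of $\mathbb R^d\oplus\mathbb R^n$. Let $\mathbb F_t$ be the closed span of the roots and of the words with letters in $\{g_u,h_u:u\le t\}$.

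The operator $L(e)$ prepends the letter $e$. Thus $L(e)^*L(e')=\langle e,e'\rangle I$, and $L(e)^*$ annihilates the roots. Define

$$\mathbf Z(e)=\bigl(L(e)+\sqrt\alpha\,L(e)^*\bigr)\Pi_b,\qquad\text{so that}\qquad \mathbf Z(e)^*=\bigl(\sqrt\alpha\,L(e)+L(e)^*\bigr)\Pi_z.$$

The *limit model* is (2) with $\Theta_t$, $X_t$, $\ell$, and $\varepsilon_t$ replaced by $\mathbf Z(g_t)$, $\mathbf X_t=\mathbf Z(f_t)$, $\sigma_\theta\Omega_b$, and $\sigma_\varepsilon\Omega_t$. Boldface denotes its operators.

Let $\mathcal J=[|1-\sqrt\alpha|,1+\sqrt\alpha]$. If $\alpha\le1$, then $\|\mathbf X_tv\|\ge(1-\sqrt\alpha)\|v\|$ on type $b$. If $\alpha\ge1$, then $\|\mathbf X_t^*v\|\ge(\sqrt\alpha-1)\|v\|$ on type $z$. The nonzero spectrum of $|\mathbf X_t|$ therefore lies in $\mathcal J$, and $\mathbf G_t$ is bounded.

We use three standard facts about Gaussian matrices.

- The empirical law of the $\min(n,d)$ singular values of $X_t$ converges to a law with support $\mathcal J$ (Marchenko and Pastur, 1967).
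- These singular values all lie within $o_P(1)$ of $\mathcal J$, and each moment of $\|X_t\|$ is bounded in $n$ (Davidson and Szarek, 2001).
- A standard Gaussian $a\times a'$ matrix $Y$ with $a'\ge a+4$ satisfies $\Pr(\|Y^+\|\ge ex\sqrt{a'}/(a'-a+1))\le x^{-(a'-a+1)}$ for $x\ge1$ (Halko et al., 2011, Proposition 10.4).

Each moment of $\|G_t\|$ and $\|B_t\|$ is therefore bounded for large $n$. Approximate $x/(x^2+\nu)$ uniformly near $\mathcal J$ by an odd polynomial. Then $G_t$, with probability tending to one, and $\mathbf G_t$ are arbitrarily close in norm to the same polynomial in the feature operator and its adjoint. We call this step *polynomial approximation*.

For the next lemma, let $Z_0,\dots,Z_r$ be independent $n\times d$ matrices with i.i.d. $N(0,1/n)$ entries, represented by $\mathbf Z(e_0),\dots,\mathbf Z(e_r)$ with orthonormal $e_i$. Let $\mathbb F'$ be the Fock space over a closed subspace of $\mathcal H$ that contains $e_0$ and is orthogonal to $e_1,\dots,e_r$. Let $\mathsf E$ be the projection onto $\mathbb F'$. Polynomials may include adjoints and type projections.

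**Lemma A.1 (Fixed horizons).** *Let $Q$ be a polynomial in $Z_0,\dots,Z_r$, and let $u,v$ be sequences of random unit vectors.*

*(i) If $(u,v)$ is independent of $(Z_0,\dots,Z_r)$, then*

$$\langle u,Qv\rangle=\sum_{\sigma\in\{b,z\}}\langle\Omega_\sigma,\mathbf Q\Omega_\sigma\rangle\langle u,\Pi_\sigma v\rangle+o_P(1).$$

*(ii) There is a polynomial $\bar Q$ in $Z_0$ with $\mathsf E\mathbf Q\mathsf E=\bar{\mathbf Q}\mathsf E$. If $(u,v,Z_0)$ is independent of $(Z_1,\dots,Z_r)$, then $\langle u,(Q-\bar Q)v\rangle=o_P(1)$.*

*(iii) If $F$ is a symmetric polynomial in $Z_0$ with $c_1\le\mathbf F\le c_2$ on $\mathbb F'$, then $c_1-o_P(1)\le F\le c_2+o_P(1)$.*

*Proof.* We prove (i) and (ii) together, by induction on the degree of a monomial $Q$. Operator norms have bounded moments, so convergence in probability implies convergence of moments. Averaging (i) over coordinate vectors gives

$$n^{-1}\operatorname{tr}Q\to\tau(Q):=\alpha\langle\Omega_b,\mathbf Q\Omega_b\rangle+\langle\Omega_z,\mathbf Q\Omega_z\rangle.$$

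If $Q$ involves only $Z_0$, set $\bar Q=Q$. Otherwise write $Q=MYQ_1$, where $Y$ is the leftmost factor $Z_i$ or $Z_i'$ with $i\ge1$, and set

$$\bar Q=\sum_{Q_1=Q_2Y'Q_3}\tau(Q_2)\,M\bar Q_3. \tag{A.1}$$

Here $Q_2$ is restricted to the type on which $Y$ acts.

Condition on $(u,v,Z_0)$ and apply Gaussian integration by parts to the factor $Y$. Each occurrence of $Y'$ in $Q_1$ contributes the expectation of $n^{-1}\operatorname{tr}(Q_2)\langle u,MQ_3v\rangle$. Each occurrence of $Y$, say $Q_1=Q_2YQ_3$, contributes the expectation of $n^{-1}\langle u,MQ_2'Q_3v\rangle$, which vanishes in the limit. By induction, the conditional mean of $\langle u,Qv\rangle$ is $\langle u,\bar Qv\rangle+o_P(1)$. The Gaussian Poincaré inequality bounds its conditional variance by $O_P(1/n)$.

In the Fock space, $\mathsf E$ commutes with $\mathbf M$ and eliminates the creation part of $\mathbf Y$. Words in $\mathbb F'$ contain no letter $e_i$. The letter removed by $\mathbf Y$ was therefore created by a factor to its right, which by type must be $\mathbf Y^*$. The intervening factors leave this letter untouched and return to it. They act as they would on a root of the same type $\sigma$, and contribute $\langle\Omega_\sigma,\mathbf Q_2\Omega_\sigma\rangle$. The creation and annihilation weights multiply to $\alpha$ for $\sigma=b$ and to one for $\sigma=z$. Hence $\mathsf E\mathbf Q\mathsf E$ also obeys (A.1), proving (ii). The same argument, with $Z_0$ also integrated out and $\mathsf E$ projecting onto the roots, proves (i).

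For (iii), the singular value decomposition splits $F$ into $2\times2$ blocks $F(x)$, polynomial in the singular value $x$, and a scalar block of dimension $|n-d|$. Convergence of traces places the limiting eigenvalue distribution of $F$ in $[c_1,c_2]$. By the Marchenko–Pastur theorem, the support of this distribution contains the eigenvalues of $F(x)$ for every $x\in\mathcal J$. It also contains the scalar, which has positive mass if $\alpha\ne1$ and is an eigenvalue of $F(0)$ if $\alpha=1$. All singular values lie within $o_P(1)$ of $\mathcal J$, which proves the claim. □

**Lemma A.2 (Uniform growth).** *There is a number $\bar\gamma$ such that*

$$\|\mathbf P_mv\|\asymp e^{\bar\gamma m}\|v\|\qquad\text{for all }m\ge0,\ v\in\mathbb F_0. \tag{A.2}$$

*The constants are locally uniform in $(k,\delta)$, and $\bar\gamma$ is continuous in $(k,\delta)$. Moreover, $e^{2\bar\gamma}$ is comparable to the spectral radius of*

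$$\mathsf M=\begin{pmatrix}k^2\|\mathbf G_1\mathbf X_1\Omega_b\|^2&k^2\\ \delta^2\|\mathbf G_1\Omega_z\|^2&\delta^2\end{pmatrix},$$

*with constants that depend only on $(\phi,\alpha)$ and are locally uniform in $\alpha\in(0,\infty)$.*

*Proof.* The main step is to show that every norm limit $\mathbf Q$ of polynomials in $\mathbf X_1,\mathbf X_2,\dots$ satisfies

$$\|\mathbf Qv\|^2\asymp\|\mathbf Q\Omega_b\|^2\|\Pi_bv\|^2+\|\mathbf Q\Omega_z\|^2\|\Pi_zv\|^2,\qquad v\in\mathbb F_0, \tag{A.3}$$

with constants depending only on $(\phi,\alpha)$.

We first prove (A.3) for a polynomial $\mathbf Q$ in $\mathbf Z(g_1)$. Put $L=L(g_1)$, $J=\alpha^{-1/4}\Pi_b+\alpha^{1/4}\Pi_z$, and $T=LJ$. Then

$$\mathbf Z(g_1)+\mathbf Z(g_1)^*=\alpha^{1/4}(T+T^*),\qquad T^2=L^2,\qquad T^*T=J^2.$$

The operators $\mathsf W_m=\sum_{j+l=m}T^jT^{*l}$ satisfy $(T+T^*)\mathsf W_m=\mathsf W_{m+1}+J^2\mathsf W_{m-1}$, with $\mathsf W_{-1}=0$. It follows that $\mathbf Q$ is a finite sum $\sum_m\mathsf W_mD_m$, where each $D_m$ is a linear combination of $\Pi_b$ and $\Pi_z$. Therefore

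$$\mathbf Qv=\sum_jT^ju_j,\qquad u_j=\sum_lT^{*l}D_{j+l}v.$$

On $\mathbb F_0$, the operator $L^*$ equals $M=\phi L(g_0)^*$, which preserves $\mathbb F_0$ and has norm at most $\phi<1$. Hence $u_j\in\mathbb F_0$, and $T^{*l}$ has norm at most $\|J\|\phi^l$ on $\mathbb F_0$. Young's inequality and the identity $u_j-T^*u_{j+1}=D_jv$ give

$$\sum_j\|u_j\|^2\asymp\sum_j\|D_jv\|^2.$$

Next, $T^ju_j=L^j\tilde u_j$, where $\tilde u_j$ is $u_j$ for even $j$ and $Ju_j$ for odd $j$. For $i\ge j$, we have $\langle L^i\tilde u_i,L^j\tilde u_j\rangle=\langle\tilde u_i,M^{i-j}\tilde u_j\rangle$. Thus $\|\mathbf Qv\|^2$ is a Toeplitz form in $(\tilde u_j)$ with symbol

$$(1-e^{-i\omega}M^*)^{-1}(1-M^*M)(1-e^{i\omega}M)^{-1}.$$

This symbol lies between $(1-\phi)/(1+\phi)$ and $(1-\phi)^{-2}$. Consequently $\|\mathbf Qv\|^2\asymp\sum_j\|D_jv\|^2$. Applying this comparison to $v$, $\Omega_b$, and $\Omega_z$ yields (A.3), which then passes to norm limits.

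Now let $\mathbf Q$ be a polynomial in $\mathbf X_1,\dots,\mathbf X_m$. Apply Lemma A.1(ii) to $\mathbf Q^*\mathbf Q$, with $e_0=g_1$ and with $\mathbb F'$ generated by $g_1$ and the letters of $\mathbb F_0$. We obtain a polynomial $\mathbf F$ in $\mathbf Z(g_1)$ with $\|\mathbf Qv\|^2=\langle v,\mathbf Fv\rangle$ on $\mathbb F'$. Its square root on $\mathbb F'$ is a norm limit of polynomials in $\mathbf Z(g_1)$. The preceding case therefore proves (A.3) in general.

Let $A_m=(\|\mathbf P_m\Omega_b\|^2,\|\mathbf P_m\Omega_z\|^2)'$. Shift (A.3) by one date and apply it to $\mathbf B_1\Omega_b$ and $\mathbf B_1\Omega_z$, which lie in $\mathbb F_1$. This gives

$$A_{m+1}\asymp\mathsf MA_m. \tag{A.4}$$

All entries of $\mathsf M$ are positive, because $\mathbf X_1\Omega_b\ne0$ and $\mathbf X_1^*\Omega_z\ne0$. The two entries of $A_m$ are therefore comparable to their sum $a_m$, and (A.3) becomes $\|\mathbf P_mv\|^2\asymp a_m\|v\|^2$.

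Splitting a product at date $l$ now gives $a_{m+l}\asymp a_ma_l$. Fekete's lemma, applied to both inequalities, yields $a_m\asymp e^{2\bar\gamma m}$ and hence (A.2). It also exhibits $\bar\gamma$ as a locally uniform limit of the continuous functions $(2m)^{-1}\log a_m$. Iterating (A.4) proves the last assertion. □

### A.2 Proofs of the main results

*Proof of Lemma 1.* For existence and continuity we allow $(p,q)\in[0,1]^2$ and $k\ge0$. Taking reciprocals in (6) and (7) gives a fixed-point problem for $(\chi-1,\psi-1)$ among absolutely summable power series without constant term. At $k=\delta=0$, zero is a solution. The derivative of the map there has norm at most $\phi<1$, which is the norm of $F(w)\mapsto F(\phi w)$ on this space. The contraction principle gives a locally unique solution for small $(k,\delta)$, continuous in $(p,q,k,\delta)$. The equations involve $k$ and $\delta$ only through $kw$ and $\delta w$. Rescaling $w$ therefore gives existence and uniqueness near zero for all $(k,\delta)$.

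The equations extend a meromorphic solution from radius $r$ to radius $r/\phi$, and hence to $\mathbb C$. Their right sides are analytic in $|w|<R_1$. Thus $\chi$ and $\psi$ have no zeros there and are positive on $[0,R_1)$. If $R_1>1/\delta$, then (7) gives $1/\psi(1/\delta)\le0$, a contradiction.

Finitely many extension steps also prove the following *continuity property*. If $R<R_1$ at a given $(p,q,k,\delta)$, then $R<R_1$ at nearby parameters, and $\chi^{\pm1}$ and $\psi^{\pm1}$ vary continuously in the uniform norm on $|w|\le R$. Since $\mathcal K_R$ is compact, $\Lambda(R)$ is continuous in $R$ and in the parameters. Since $\int S=1$, we have $\Lambda(0)=pq$.

Finally, $S_{\min}=\min S>0$. Comparison with a rank-one operator gives

$$\Lambda(R)\ge pq\,S_{\min}^2\iint|\psi(Re^{i\xi})|^2\,|1-\delta Re^{i\xi}-kRe^{i\zeta}|^2\,|\chi(Re^{i\zeta})|^2\,d\xi\,d\zeta.$$

At $R=R_1$, one of the two functions has a pole on the circle. At the angle of that pole, the remaining factors are nonzero for almost every value of the other angle, because $k,\delta>0$. The integral is therefore infinite, and Fatou's lemma gives $\Lambda(R)\to\infty$. □

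*Proof of Theorem 1.* The proof has three steps.

**Step 1. The finite-panel exponents converge to $\bar\gamma$.** Fix $m$ and a sequence of nonanticipative unit vectors $v$. Take $Z_0=\Theta_0$, and let the other matrices in Lemma A.1 be the innovations at dates $1,\dots,m$. Apply parts (ii) and (iii) to $Q'Q$, where $Q$ is a polynomial approximation of $P_m$. Together with (A.2), this gives constants $c,C>0$, independent of $m$, such that

$$\Pr\bigl(ce^{\bar\gamma m}\le\|P_mv\|\le Ce^{\bar\gamma m}\bigr)\to1. \tag{A.5}$$

The convergence is uniform in $v$, because the sequence was arbitrary.

We next control the logarithm on the exceptional event. For a unit vector $(b,z)$ determined before date $t$, put $Y=\|\delta z+kX_tb\|\le\|B_t(b,z)\|$. The inequalities $1\le\|b\|+\|z\|$ and $\delta\|z\|\le Y+k\|X_t\|\|b\|$ imply

$$\frac1Y\le\frac1\delta+\Bigl(1+\frac{k\|X_t\|}{\delta}\Bigr)\frac{\|b\|}Y.$$

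Given the past, $X_tb$ is Gaussian with covariance $(1-\rho\phi^2)\|b\|^2I/n$. A noncentral chi-square variable stochastically dominates a central one, so

$$\mathbb E\bigl[\|b\|^2/Y^2\bigr]\le\frac{n}{(n-2)k^2(1-\rho\phi^2)}.$$

By Cauchy–Schwarz, $\mathbb E[1/Y]$ is bounded. Together with the moments of $\|B_t\|$, this bounds every one-period log gain in $L^2$, uniformly in the vector and in large $n$. Hence $\log\|P_mv\|$ is uniformly integrable, and (A.5) gives

$$\limsup_n\,\sup_v\,\bigl|\mathbb E\log\|P_mv\|-\bar\gamma m\bigr|\le C',$$

with $C'$ independent of $m$.

Take $v_0$ uniform on the sphere and independent of the panel. For fixed $n$, the difference $\mathbb E\log\|P_t\|-\mathbb E\log\|P_tv_0\|$ is bounded in $t$, so $t^{-1}\mathbb E\log\|P_tv_0\|\to\gamma_n$. By stationarity, $\mathbb E\log\|P_{jm}v_0\|$ is a sum of $j$ terms of the form $\mathbb E\log\|P_mv\|$. Therefore $\limsup_n|\gamma_n-\bar\gamma|\le C'/m$. Letting $m\to\infty$ proves $\gamma_n\to\bar\gamma$.

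**Step 2. The limit is $-\log R^*$.** We work in the limit model and drop the boldface. Consider sequences that vanish before date zero, driven by a type-$z$ input $\iota_t$ in place of $\theta_t+\varepsilon_t$. Let $w$ be the lag operator, let $(Lu)_t=L(f_t)u_t$, and let $X$ and $L^*$ also act date by date. Then $z=k(1-\delta w)^{-1}Xwb$.

By (4), the update $b_t=G_t(z_t+\iota_t)$ is equivalent to the existence of a type-$z$ sequence $a$ with

$$(1-q)a+Xb-z=\iota,\qquad(1-p)b-pX^*a=0. \tag{A.6}$$

For $q<1$, eliminating $a$ gives the normal equations. For $q=1$, (A.6) says that $b_t$ interpolates and lies in the range of $X_t^*$. In both cases $a_t$ is a bounded linear function of $z_t+\iota_t$.

Write (A.6) as $(D+U+V)(a,b)=\iota$, identifying $\iota$ with $(\iota,0)$. Here $D=\operatorname{diag}(1-q,1-p)$ and

$$U(a,b)=\bigl(Lb-k(1-\delta w)^{-1}Lwb,\ -p\sqrt\alpha\,La\bigr),$$

$$V(a,b)=\bigl(\sqrt\alpha\,[L^*b-k(1-\delta w)^{-1}L^*wb],\ -pL^*a\bigr).$$

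The operator $U$ raises the level by one and $V$ lowers it by one. For a scalar power series $F$, the inner products of the $f_t$ give

$$L^*F(w)L=F^\circ(w):=(1-\rho)F(0)+\rho F(\phi w).$$

Put $N=(1-\delta w)\psi$ and $\Gamma=\operatorname{diag}(N,\chi)$. Then

$$V\Gamma U=-\operatorname{diag}\Bigl(q\bigl[\chi^\circ-k(1-\delta w)^{-1}(w\chi)^\circ\bigr],\ p\bigl[N^\circ-kw\psi^\circ\bigr]\Bigr).$$

Equations (7) and (6) are exactly the two entries of $\Gamma^{-1}=D-V\Gamma U$. They therefore give the factorization

$$D+U+V=(1+V\Gamma)(\Gamma^{-1}+U).$$

If $\iota$ has level at most one, then $(V\Gamma)^2\iota=0$. The solution of (A.6) thus satisfies

$$(\Gamma^{-1}+U)(a,b)=\iota-V\Gamma\iota,\qquad(a,b)=\sum_{j\ge0}(-\Gamma U)^j\,\Gamma(\iota-V\Gamma\iota). \tag{A.7}$$

The series converges on every finite horizon. Indeed, $\Gamma U$ is block triangular in time, and the square of each diagonal block has norm $p\sqrt\alpha=\sqrt{pq}<1$.

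Now take the impulse $\iota_0=\Omega_z$, with $\iota_t=0$ afterward. Then $V\Gamma\iota=0$, and the $j$th term of (A.7) has level $j$. The coefficient is the orthogonal sum of its odd-level components

$$b^{(1)}=p\sqrt\alpha\,\chi LN\iota,\qquad b^{(2j+3)}=-p\sqrt\alpha\,\chi L\psi\bigl[(1-\delta w)L-kLw\bigr]b^{(2j+1)}. \tag{A.8}$$

Fix $R<R_1$, and write $\hat u(\omega)=\sum_tR^te^{it\omega}u_t$ in the complexified space. For fixed $\xi$, the map $f_t\mapsto e^{it(\zeta-\xi)}$ is an isometry into $L^2(S(\xi-\zeta)\,d\zeta)$. It sends $\widehat{Lu}(\xi)$ to the function $\zeta\mapsto\hat u(\zeta)$. It sends the transform of $[(1-\delta w)L-kLw]u$ at $\xi$ to

$$\zeta\mapsto(1-\delta Re^{i\xi}-kRe^{i\zeta})\,\hat u(\zeta).$$

The functions $E_j=\|\hat b^{(2j+1)}\|^2$ therefore satisfy $E_{j+1}=\mathcal K_RE_j$. The first of them,

$$E_0(\omega)=pq\,|\chi(Re^{i\omega})|^2\int S(\omega-\xi)\,|N(Re^{i\xi})|^2\,d\xi,$$

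is continuous and strictly positive. Parseval's identity gives

$$\sum_tR^{2t}\|b_t\|^2=\sum_j\int\mathcal K_R^jE_0. \tag{A.9}$$

The kernel of $\mathcal K_R$ is continuous and strictly positive. By the Perron–Jentzsch theorem, $\Lambda(R)$ has a continuous, strictly positive eigenfunction. Hence (A.9) is finite exactly when $\Lambda(R)<1$.

On the other hand, $R\delta<1$ and $z=k(1-\delta w)^{-1}Xwb$. Thus (A.9) is finite exactly when $\sum_tR^{2t}\|(b_t,z_t)\|^2$ is finite. Since $(b_t,z_t)=P_t(G_0\Omega_z,0)$, Lemma A.2 shows that this holds exactly when $R<e^{-\bar\gamma}$. We have proved that, for $R<R_1$,

$$\Lambda(R)<1\iff R<e^{-\bar\gamma}. \tag{A.10}$$

Lemma 1 now gives $e^{-\bar\gamma}=R^*$, so $\bar\gamma=\gamma$. Continuity follows from Lemma A.2. The scaling property holds because $B_t$ is linear in $(k,\delta)$. This proves part (i).

**Step 3. Stationarity and divergence.** An affine recurrence with stationary ergodic coefficients, finite logarithmic moments, and a negative exponent has a unique causal stationary solution. This solution is the backward series, and it attracts every initial state (Bougerol and Picard, 1992; LMS, Theorem 8). Part (ii) follows.

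For part (iii), condition on the features, the initial state, and all outcome shocks except $\varepsilon_1,\dots,\varepsilon_n$. Varying these shocks moves each $b_j$, $1\le j\le n$, freely over the range of $G_j$. The linear map from the shocks to $z_{n+1}$ thus has range $\sum_{j=1}^nX_{j+1}\operatorname{ran}G_j$. For a nonzero $u\in\operatorname{ran}G_j$ chosen at date $j$, the vector $X_{j+1}u$ has a density given the past. The range is therefore $\mathbb R^n$ almost surely. Hence $z_{n+1}$ is conditionally Gaussian, with covariance at least $\sigma_0^2I$ for some random $\sigma_0>0$.

For $t>n+1$, the capital $z_t$ equals $\Phi_tz_{n+1}$ plus a conditionally fixed vector, where

$$\Phi_t=(\delta I+kX_tG_{t-1})\cdots(\delta I+kX_{n+2}G_{n+1}).$$

We have

$$B_t\cdots B_{n+1}=\begin{pmatrix}G_t\\I\end{pmatrix}\Phi_t\begin{pmatrix}kX_{n+1}&\delta I\end{pmatrix},$$

and $\log^+\|G_t\|=o(t)$ almost surely. Thus $\liminf_tt^{-1}\log\|\Phi_t\|\ge\gamma_n$. Projecting on the leading left singular vector of $\Phi_t$ bounds the conditional probability of $\|z_t\|\le t^{-2}\|\Phi_t\|$ by $t^{-2}/\sigma_0$. The Borel–Cantelli lemma completes the proof. □

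*Proof of Corollary 1.* If $\phi=0$, then $S=1$, $\chi=(1-pkw)^{-1}$, and $\psi=(1-\delta w)^{-1}$. The operator $\mathcal K_R$ has rank one. Its eigenvalue is $pq$ times the mean squared modulus, over $|w|=|w'|=R$, of

$$\frac{1-\delta w'-kw}{(1-\delta w')(1-pkw)}=1-\frac{kw}{1-pkw}\left[1-p+\frac{\delta w'}{1-\delta w'}\right].$$

By Parseval's identity,

$$\Lambda(R)=pq\left\{1+\frac{k^2R^2}{1-p^2k^2R^2}\left[(1-p)^2+\frac{\delta^2R^2}{1-\delta^2R^2}\right]\right\},$$

which is strictly increasing in $R$. If $pk<1$, then $\gamma$ has the sign of $\Lambda(1)-1$, and rearranging gives (9). If $pk\ge1$, then $k>k_c$ and $R^*<R_1\le1$, so $\gamma>0$. □

*Proof of Theorem 2.* Part (i). On $[0,R_1)$, the functions $\chi$ and $N=(1-\delta w)\psi$ are positive. Put

$$e_1(w)=1-\frac{kw}{1-\delta\phi w},\qquad e_2(w)=1-\frac{k\phi w}{1-\delta w}.$$

Equations (6) and (7) express the reciprocals as convex combinations:

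$$\frac1{\chi(w)}=(1-p)+p(1-\rho)(1-kw)+p\rho\,e_1(w)N(\phi w),\qquad\frac1{N(w)}=(1-q\rho)+q\rho\,e_2(w)\chi(\phi w). \tag{A.11}$$

We have $e_1(w)\le1-kw\le1$, $e_2(w)\le e_1(\phi w)$, and $e_1(w)\le e_2(\phi w)$.

We first show that $N\ge1$. Let $\underline N=\min\{N,1\}$. If $e_2(w)\le0$, then $N(w)\ge1$. Otherwise each of the three quantities averaged in $1/\chi(\phi w)$ is at least $e_2(w)\underline N(\phi^2w)$, and hence $1/N(w)\le1/\underline N(\phi^2w)$. In both cases $\underline N(w)\ge\underline N(\phi^2w)$. Iteration gives $\underline N(w)\ge\underline N(0)=1$.

Likewise, let $\underline\chi=\min\{\chi,1\}$. If $e_1(w)\le0$, then $\chi(w)\ge1$. Otherwise $1/N(\phi w)\ge e_1(w)\underline\chi(\phi^2w)$, and hence $1/\chi(w)\le1/\underline\chi(\phi^2w)$. Iteration gives $\chi\ge1$.

Let $w_1=1/\mu(pk)$, and suppose $w_1<R_1$. By (5), the first right side in (A.11) vanishes at $w_1$ when $N$ is replaced by one. The smallest averaged quantity, $e_1(w_1)$, is then nonpositive. Since $N\ge1$, we obtain $1/\chi(w_1)\le0$, a contradiction.

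Let $w_2=1/(\delta+q\rho\phi k)$, and suppose $w_2<R_1$. The second right side vanishes at $w_2$ when $\chi$ is replaced by one, so $e_2(w_2)\le0$. Since $\chi\ge1$, we obtain $1/N(w_2)\le0$, again a contradiction. Thus $R^*<R_1\le\min\{w_1,w_2\}$, which is (10).

Part (ii). By compactness, we may assume that $(p,q)$ converges to a point with $pq=0$. If $q=0$ there, the solution is

$$\psi=\frac1{1-\delta w},\qquad\chi=\frac{1-\delta\phi w}{1-(pk+\delta\phi)w+pk\delta\phi(1-\rho)w^2}.$$

If $p=0$, it is $\chi=1$ and $\psi=(1-w/w_2)^{-1}$. In either case, every $R<\min\{w_1,w_2\}$ satisfies $R<R_1$ and $\Lambda(R)=0$ at the limit point. The continuity property and (A.10) give $R^*>R$ at nearby parameters. Together with part (i), this proves the claim. The two stated limits use $(p,q)\to(1,0)$ and $(p,q)\to(0,1)$, with $\mu(0)=\delta\phi$.

Part (iii). Equation (A.9) at $R=0$ gives $\|\mathbf G_1\Omega_z\|^2=pq/(1-pq)$. For $\nu=0$, this equals $\min\{\alpha,1\}/|1-\alpha|$. The diagonal entries of $\mathsf M$ are bounded, so its spectral radius is comparable to $|1-\alpha|^{-1/2}$ as $\alpha\to1$. Lemma A.2 gives the result.

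Part (iv). At $\delta=1$, part (i) gives $\gamma>0$. The claim follows by continuity in $\delta$. □

*Proof of Theorem 3.* At $k=0$, we have $\chi=1$, $\psi=(1-\delta w)^{-1}$, and $\Lambda(1)=pq<1$. The continuity property and (A.10) give $k_c>0$. Theorem 2(i) gives $\gamma>0$ at $k=k_{\rm pop}/p$. By continuity, $k_c<k_{\rm pop}/p$ and $\gamma(k_c)=0$.

**Step 1. Stationary inner products converge.** Fix $k<k_c$. By (A.2), the backward series of the limit model converges geometrically. Lemma A.1(i) and polynomial approximation give convergence of all the relevant inner products when both series are truncated at a fixed lag. It remains to control the finite-panel tail uniformly in $n$.

Choose $m$ with $Ce^{\gamma m}\le1/4$ in (A.5), and define

$$\Xi(\Theta)=\max\Bigl\{\tfrac14,\ \sup_{\|v\|=1}\mathbb E\bigl[\|P_mv\|\mid\Theta_0=\Theta\bigr]\Bigr\}.$$

Apply (A.5) to a measurable near-maximizer. The moment bounds then give $\mathbb E[\Xi(\Theta_0)-1/4]\to0$. Put $\Xi_i=\Xi(\Theta_{-im})$. The maximal ergodic inequality for the nonnegative sequence $\log(4\Xi_i)$ shows that the event

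$$\mathcal E_n=\{\Xi_1\cdots\Xi_j\le2^{-j}\text{ for all }j\ge1\}$$

has probability at least $1-\mathbb E\log(4\Xi_1)/\log2$, which tends to one.

Write the stationary state as $v_0=\sum_{j\ge0}\upsilon_j$, where $\upsilon_j$ is the contribution of the forcing at dates in $(-(j+1)m,-jm]$. Conditioning successively at the start of each later block gives $\mathbb E[\|\upsilon_j\|/(\Xi_1\cdots\Xi_j)]\le C_m$, uniformly in $j$ and in large $n$. Hence $\mathbb E[1_{\mathcal E_n}\|\upsilon_j\|]\le C_m2^{-j}$, which is the required tail bound.

The stationary inner products thus converge to their values in the limit model. The limiting norms are positive, because the components with different roots are orthogonal and the outcome shocks contribute nonzero components. We work in the limit model from now on, with constants uniform for $k$ near $k_c$.

**Step 2. Variance diverges.** For $m\ge1$, the component of $v_m$ with root $\Omega_0$ is $\sigma_\varepsilon P_m(G_0\Omega_0,0)$. Its $b$-part is $G_m$ times its $z$-part. By (A.2), the $z$-part therefore has norm at least $ce^{\gamma m}$. Summing over the orthogonal roots gives $\|z_t\|^2\ge c/|\gamma|$. Stationarity and (2) give $k\|s_t\|\ge(1-\delta)\|z_t\|$, so $\|s_t\|^2\ge c/|\gamma|$ as well.

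**Step 3. The signal stays bounded.** At $k_c$, we have $R_1>R^*=1$. By the continuity property, the coefficients of $\chi^{\pm1}$ and $N^{\pm1}$ decay geometrically, uniformly near $k_c$. Thus $\Gamma^{\pm1}$, $U$, and $V$ are uniformly bounded on bounded sequences.

Take $\iota_t=\sigma_\theta L(g_t)\Omega_b+\sigma_\varepsilon\Omega_t$ and send the starting date to $-\infty$. By dominated convergence, the first equation in (A.7) holds for the stationary solution. Solving it one level at a time bounds the components of $b_t$ of level at most two. The quantities $\langle\Omega_b,b_t\rangle$ and

$$\langle\theta_t,s_t\rangle=\sigma_\theta\langle X_t^*L(g_t)\Omega_b,\ b_{t-1}\rangle$$

involve only those components, so both are bounded. With Step 2, this proves part (i) and the first claim of part (iii).

**Step 4. Accuracy and persistence.** Stationarity gives $\|z_t-ks_t\|=\delta\|z_t\|$. Expanding the square,

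$$2k\langle s_t,z_t\rangle=(1-\delta^2)\|z_t\|^2+k^2\|s_t\|^2\ge2k\sqrt{1-\delta^2}\,\|s_t\|\|z_t\|.$$

Since $\|y_t-z_t\|$ is fixed and $\|z_t\|\to\infty$, the difference between $\operatorname{corr}(s_t,y_t)$ and $\operatorname{corr}(s_t,z_t)$ tends to zero. This proves part (ii).

Finally, $\tilde b_t$ is the part of $b_t$ of positive level. The second row of the first equation in (A.7) gives $\eta:=\chi^{-1}\tilde b=p\sqrt\alpha\,La$. Consequently,

$$|\langle\eta_t,\eta_{t-h}\rangle|\le\langle f_t,f_{t-h}\rangle\,\|\eta_t\|^2\le C\phi^{|h|}\|\tilde b_t\|^2.$$

Since $\tilde b=\chi\eta$ and the coefficients of $\chi$ decay geometrically, we obtain $|\langle\tilde b_t,\tilde b_{t-h}\rangle|\le Ce^{-ch}\|\tilde b_t\|^2$. This completes part (iii). □
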